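# Performative Control over Long Horizons: A Sharp Sensitivity Threshold and the Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative control, the deployed policy changes the law of the transition matrices of a linear system. Cai, Han and Cao proved that repeated stochastic gradient descent (RSGD) finds the performatively stable control (PSC) solution with mean-square error $O(1/N)$ after $N$ episodes of length $T$. Their condition limits the sensitivities to order $1/T$ under almost sure stability, and it can force them to be exponentially small under mean-square stability. We show that mean-square stability with time constant $\tau$ permits sensitivities of order $\tau^{-3/2}$, whatever the horizon. RSGD converges under this condition, and its error bound improves by a factor $T$ when fourth moments are also stable. A polynomial-time scheme that recombines time steps from different episodes attains error $O(\tau^3/(NT))$ under mean-square stability alone, once $N\gtrsim\tau\log(NT)$. Matching lower bounds show that both the threshold and this rate are optimal in order.

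## 1 Introduction

A controller often changes the system it acts on. Cai, Han and Cao [1] modeled this by a linear system whose random transition matrices have policy-dependent laws. A policy is performatively stable if it is optimal for the dynamics it induces. The main theorem of [1] states that RSGD converges to such a policy at rate $O(1/N)$ when a weighted sum of the distributional sensitivities is small.

That theorem weakens as the horizon grows. For any fixed positive sensitivity, its hypothesis fails once $T$ is large. Its error bound does not decrease with $T$, although longer episodes contain more data. Both quantities are also governed by worst-case products of the transition matrices, which can grow exponentially in a system that is stable in mean square.

This raises a question: how much performativity can a stable system tolerate, and how fast can its stable policy be learned? Our contributions are as follows.

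- **A horizon-free condition.** A PSC solution always exists. Under mean-square stability it is unique if the root-mean-square sensitivity is below a constant times $\tau^{-3/2}$. The mean of the transition matrices may also depend on the policy.
- **Faster convergence.** RSGD converges under the new condition, with leading error $O(\tau^4/(NT))$ under fourth-moment stability (Theorem 1). A recombination scheme attains $O(\tau^3/(NT))$ under mean-square stability alone (Theorem 2).
- **Matching lower bounds.** The orders $\tau^{-3/2}$ and $\tau^3/(NT)$ cannot be improved. For unstable dynamics we determine the uniqueness threshold up to a factor $O(T)$ (Theorem 3).

The table compares orders when the sensitivities and perturbation bounds are constant in time.

| Dynamics | Sensitivity in [1] | Sensitivity here | Error in [1] | Error here |
|---|---|---|---|---|
| Almost surely stable | $\tau^{-2}T^{-1}$ | $\tau^{-3/2}$ | $\tau^4/N$ | $\tau^3/(NT)$ |
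| Mean-square stable | can be $e^{-\Omega(T)}$ | $\tau^{-3/2}$, optimal | can be $e^{\Omega(T)}/N$ | $\tau^3/(NT)$, optimal |

### 1.1 Related Work

**Performative Prediction.** Performative stability and its fixed-point analysis are due to Perdomo et al. [2]. Stochastic schemes with frequent or infrequent deployment appear in [3, 4]. We use the monotone-operator viewpoint of [5], and [6] measures curvature in the space of predictions, much as we do for trajectories. Recent work shows hardness beyond the contraction threshold [7] and obtains stable mixtures without it [8]. These general results do not determine how the contraction factor or the gradient noise of a control problem scales with $T$ and $\tau$. We know of no earlier improvement of the bounds in [1].

**Nonstochastic Control.** Disturbance-action policies come from [10], and their strong convexity under stochastic noise from [11]. Our curvature bound recovers the input from the state-action pair, an idea used by Simchowitz [12].

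**Multiplicative Noise.** Mean-square stability is the usual notion for these systems. Learning guarantees for quadratic costs and policy-independent noise are given in [13, 14].

**Product-Form Estimation.** Averaging over all recombinations of independent coordinates is the product-form estimator studied by Kuntz, Crucinio and Johansen [15]. Our sampler adapts the perfect sampling of matrix product states [16]. Related moment bounds for random matrix products appear in [17]. What we add is a variance bound for control gradients with the optimal dependence on $T$ and $\tau$.

## 2 Motivations

**Stable Systems Forget Perturbations.** In [1], the effect of the perturbation at time $s$ on the cost at time $t$ receives a weight that does not decay in $t-s$. About $T^2$ such terms are then compared with a curvature of order $T$. Keeping the decay removes the horizon from the condition. Measuring sensitivity and curvature in the same norm on trajectories then gives the sharp power of $\tau$.

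**Mean-Square Stable Systems Can Have Heavy Tails.** Let $x_{t+1}=\delta_tx_t$ and $x_0=1$, where $\delta_t^2=2$ with probability $s/2$ and $\delta_t=0$ otherwise, with $1/2<s<1$. Then $\mathbb Ex_t^2=s^t$ decays, but $\mathbb Ex_t^4=(2s)^t$ grows. An average of $x_t^2$ over $m$ episodes therefore has exponentially large variance.

The same episodes give a second unbiased estimator, $\prod_{r<t}\frac1m\sum_j(\delta_r^{(j)})^2$. Its second moment is $(s^2+s(2-s)/m)^t$, which decays once $m>1/(1-s^2)$. Algorithm 2 extends this estimator to general systems and costs.

## 3 Problem Setup

We use the model of [1]. Fix a gain $K$ and a memory $1\le H<T$. A policy is a matrix $M=[M^{(1)},\dots,M^{(H)}]$ in a nonempty compact convex set $\mathbb M$ on which $\|M\|_F\le R$. The state $x_t\in\mathbb R^{d_x}$ and action $u_t\in\mathbb R^{d_u}$ satisfy
$$x_{t+1}=(A+\Delta_t)x_t+Bu_t+w_t,\qquad u_t=-Kx_t+M\bar w_t,$$
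where $\bar w_t=(w_{t-1};\dots;w_{t-H})$ and $w_t=0$ for $t<0$. Unmarked norms are Euclidean or spectral.

**A1.** The $w_t$ are i.i.d. with mean zero, $\mathbb Ew_tw_t^\top\succeq\sigma^2I$ and $\|w_t\|\le W$. Also $\|x_0\|\le W$.

**A2.** When $M'$ is deployed, $\Delta_t\sim\mathcal D_t(M')$ and $\|\Delta_t\|\le\xi_t\le\xi$. The variables $x_0$, $\Delta_t$ and $w_t$, $0\le t<T$, are mutually independent.

**A3.** There are $\varepsilon_t>0$ such that $\mathcal W^1(\mathcal D_t(M'),\mathcal D_t(M''))\le\varepsilon_t\|M'-M''\|_F$ on $\mathbb M$, where $\mathcal W^1$ is the Wasserstein-1 distance.

Unlike [1], we do not assume $\mathbb E\Delta_t=0$. "Under $M'$" means that $\Delta_t\sim\mathcal D_t(M')$ for every $t$.

**System State Evolutions.** Put $\widetilde A=A-BK$, $\bar\kappa=(1+\|K\|^2)^{1/2}$ and
$$\Psi_{t,s}=(\widetilde A+\Delta_{t-1})\cdots(\widetilde A+\Delta_s),\qquad\Psi_{t,t}=I.$$
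Fix positive numbers $\psi_{t,s}$ such that $\bar\kappa\|\Psi_{t,s}x\|_{L^2}\le\psi_{t,s}\|x\|$ for all $x$, under every $M'$. Define
$$\beta_t=\Big(\sum_{s=0}^t\psi_{t,s}^2\Big)^{1/2},\qquad\beta=(\beta_0,\dots,\beta_T)^\top.$$

**Definition 1.** Let $1\le\tau\le T$. The dynamics are *$(\chi,\tau)$-stable in $L^p$* if $\|\Psi_{t,s}x\|_{L^p}\le\chi e^{-(t-s)/\tau}\|x\|$ for all $x$ and $0\le s\le t\le T$, under every $M'$. In that case we take $\psi_{t,s}=\bar\kappa\chi e^{-(t-s)/\tau}$.

The case $p=2$ is mean-square stability, and $\tau=T$ covers marginal stability. In [1], $\widetilde A$ is $(\kappa,\gamma)$-strongly stable, which gives
$$\|\Psi_{t,s}\|\le\kappa^2\prod_{j=s}^{t-1}\zeta_j,\qquad\zeta_j=1-\gamma+\kappa^2\xi_j.\tag{1}$$
Their almost surely stable case is $\zeta=\max_j\zeta_j<1$. It implies Definition 1 for every $p$, with $\chi=e\kappa^2$ and $\tau=\min\{T,1/(1-\zeta)\}$.

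Let $z_t^M=(x_t;u_t)$ under policy $M$. Set $W_1=W(1+\sqrt H\|B\|)$ and $W_2=W+RW_1$.

**Lemma 1.** *For fixed noise, $z_t^M=z_t^0+\dot z_t^M$, where $U\mapsto\dot z_t^U$ is linear. Under every $M'$,*
$$\|\dot z_t^U\|_{L^2}\le W_1\beta_t\|U\|_F,\qquad\|z_t^M\|_{L^2}\le W_2\beta_t\quad(\|M\|_F\le R).$$

**The PSC Problem.** Given stage costs $c_t$, let $J_T(M)=\sum_{t=0}^Tc_t(z_t^M)$, and let $C_T(M;M')$ be its expectation under $M'$. Gradients are taken in $M$. A PSC solution $M^{PS}$ is a fixed point of
$$\Phi(M')=\arg\min_{M\in\mathbb M}C_T(M;M').$$
As in [1], the learner knows $B$ and the costs and observes $x_t$ and $A+\Delta_t$. An episode therefore reveals $\omega_{-1}=x_0$ and $\omega_t=(\widetilde A+\Delta_t,w_t)$ for $0\le t<T$.

> **Algorithm 1 (RSGD [1]).** Choose $M_0\in\mathbb M$. For $n=0,\dots,N-1$, run one episode with $M_n$ and set $M_{n+1}=\mathrm{Proj}_{\mathbb M}(M_n-\eta_n\nabla J_T(M_n))$.

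**Recombination Scheme.** Let $X_t$ stack the number $1$, the vectors $\bar w_t$ and $z_t^0$, and the vectors $\dot z_t^U$ for all coordinate matrices $U$. Each $z_t^M$ is a known linear function $z^M(X_t)$. Moreover $X_{s+1}=\mathcal A_s(\omega_s)X_s$ for matrices read off from the dynamics, starting from $X_{-1}=(1;0)$.

Given $m$ episodes $\omega^{(1)},\dots,\omega^{(m)}$, write $\mathcal A_s^j=\mathcal A_s(\omega_s^{(j)})$. For each target time $t$, compute
$$P_t=I,\qquad P_s=\frac1m\sum_{j=1}^m(\mathcal A_s^j)^\top P_{s+1}\mathcal A_s^j\quad(-1\le s<t),\qquad Z_t=X_{-1}^\top P_{-1}X_{-1}.$$
Sample $X_t$ by setting, for $s=-1,\dots,t-1$,
$$X_{s+1}=\mathcal A_s^jX_s\quad\text{with probability}\quad\frac{(\mathcal A_s^jX_s)^\top P_{s+1}\mathcal A_s^jX_s}{m\,X_s^\top P_sX_s}.\tag{2}$$
The denominators are positive because the first coordinate always equals $1$. Draw $m$ samples $X_t^{(i)}$, independently over $i$ and $t$, and form
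$$\check C_T(M)=\sum_{t=0}^T\frac{Z_t}m\sum_{i=1}^m\frac{c_t(z^M(X_t^{(i)}))}{\|X_t^{(i)}\|^2}.\tag{3}$$
This convex function has as many terms as the ordinary empirical cost. Building it takes $O(m^2T^2)$ operations on matrices whose size does not depend on $m$ or $T$.

> **Algorithm 2 (Recombined retraining).** Input: batch sizes $m_0,\dots,m_{S-1}$, a step size $1/L$, a step count $I_0$, and $M_0\in\mathbb M$. For $n=0,\dots,S-1$:
> 1. Run $m_n$ episodes with $M_n$ and form (3).
> 2. Starting from $M_n$, take $I_0$ projected gradient steps on (3). Call the result $M_{n+1}$.

## 4 Main Results

We make one assumption on the costs.

**A4.** Each $c_t$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient, and $\nabla c_t(0)=0$.

This follows from A4–A6 of [1]. Their A6 forces $\nabla c_t(0)=0$, and a convex function that is $\varsigma$-smooth in each of two blocks is $2\varsigma$-smooth jointly.

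Assumptions A1–A4 hold throughout. The letters $C$ and $C_0$ denote constants bounded by polynomials in $d_x,d_u,H,R,W,1/\sigma,\|K\|,\|B\|,\xi,\ell,1/\mu,\chi$. They do not depend on $T,\tau,N$ or the sensitivities, and $C$ may change from line to line. Define
$$\|U\|_{M'}^2=\sum_{t=0}^T\mathbb E\|\dot z_t^U\|^2\ \text{ under }M',\qquad\sigma_T^2=\frac{(T-H+1)\sigma^2}{\bar\kappa^2},$$
and put $\widetilde\mu=\mu\sigma_T^2$ and $L=2\ell W_1^2\|\beta\|^2$. Since $T-H+1\ge T/H$, we have $\sigma_T^2\ge T/C$.

**Lemma 2.** *The function $C_T(\cdot\,;M')$ is $\mu$-strongly convex and $\ell$-smooth in the norm $\|\cdot\|_{M'}$, and*
$$\sigma_T\|U\|_F\le\|U\|_{M'}\le W_1\|\beta\|\,\|U\|_F.$$

Let $\Gamma$ be the symmetric matrix indexed by $0,\dots,T$ with $\Gamma_{TT}=0$ and
$$\Gamma_{st}=\varepsilon_s\psi_{t,s+1}\quad(s<t),\qquad\Gamma_{ss}=4\xi_s\varepsilon_s\sum_{t>s}\psi_{t,s+1}^2\quad(s<T).$$
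We measure performativity by
$$q=\frac{\ell W_2}{\mu}\min\left\{\frac{\|\Gamma\beta\|}{\sigma_T},\ \frac{W_1\,\beta^\top\Gamma\beta}{\sigma_T^2}\right\}.\tag{4}$$

**Lemma 3.** *There is a finite $\Xi$, depending only on the problem instance, such that for all $M,M',M''\in\mathbb M$ and all $U$, with $h=\|M'-M''\|_F$,*
$$|\langle\nabla C_T(M;M')-\nabla C_T(M;M''),U\rangle|\le\mu\sigma_T(q+\Xi\sqrt h)\,h\,\|U\|_{M'}.$$

The number $\Xi$ may grow with $T$. We apply the lemma only on arbitrarily short segments, so $\Xi$ enters none of the results below.

**Existence and Uniqueness of $M^{PS}$.** Write $F(M)=\nabla C_T(M;M)$.

**Lemma 4.** *The map $\Phi$ is $q$-Lipschitz, and a PSC solution always exists. If $q<1$, it is unique, and $F$ is $L$-Lipschitz and $\lambda$-strongly monotone on $\mathbb M$, where $\lambda=(1-q)\widetilde\mu$.*

Let $q_{\rm old}$ be the ratio of the two sides of condition (16) of [1], so that their hypothesis reads $q_{\rm old}<1$. In their setting with $B\ne0$, one can choose $\psi$ so that $q\le C'q_{\rm old}$, with $C'$ independent of $T$ and the sensitivities (Appendix C). Thus our condition is, up to a constant, never more restrictive.

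**Impacts of System Stability.** Let $\varepsilon_{\rm avg}=\frac1T\sum_t\varepsilon_t$ and $\varepsilon_{\rm rms}=(\frac1T\sum_t\varepsilon_t^2)^{1/2}$.

**Proposition 1 (Mean-Square Stable Case).** *If the dynamics are $(\chi,\tau)$-stable in $L^2$, then $L/\widetilde\mu\le C\tau$ and*
$$q\le C\min\{\tau^{3/2}\varepsilon_{\rm rms},\ \tau^2\varepsilon_{\rm avg}\}.$$

**Proposition 2 (Unstable Case).** *Suppose $\|\Psi_{t,s}x\|_{L^2}\le\chi\rho^{t-s}\|x\|$ under every $M'$, with $\rho>1$. Taking $\psi_{t,s}=\bar\kappa\chi\rho^{t-s}$ gives $q\le C_\rho\,\rho^{2T}\varepsilon_{\rm avg}$, where $C_\rho$ may also depend on $\rho$.*

**Convergence of the Two Schemes.** The first theorem concerns the algorithm of [1], with a constant-then-decreasing step size in the style of [9].

**Theorem 1.** *Let $q<1$, $n_0=2L^2/\lambda^2$ and $\eta_n=2/\big(\lambda(n_0+(n-\lceil N/2\rceil)_+)\big)$. Let $V<\infty$ be the supremum over $M\in\mathbb M$ of $\mathbb E\|\nabla J_T(M)-F(M)\|_F^2$ under $M$. For every $N\ge1$, Algorithm 1 satisfies*
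$$\mathbb E\|M_N-M^{PS}\|_F^2\le e^{-N/n_0}\|M_0-M^{PS}\|_F^2+\frac{8V}{\lambda^2N}.$$
*If the dynamics are $(\chi,\tau)$-stable in $L^4$, then*
$$\mathbb E\|M_N-M^{PS}\|_F^2\le4R^2\exp\Big(-\frac{(1-q)^2N}{C\tau^2}\Big)+\frac{C\tau^4}{(1-q)^2NT}.$$

The second bound covers the almost surely stable case of [1]. Without fourth-moment stability we have no polynomial bound on $V$, for the reason given in Section 2. Recombination removes this obstacle.

**Theorem 2.** *Let the dynamics be $(\chi,\tau)$-stable in $L^2$, and let $q<1$. For a sufficiently large $C_0$, put $m_*=\lceil C_0\tau\rceil$ and*
$$S=\Big\lceil\frac{\log(NT)}{1-q}\Big\rceil,\qquad m_n=m_*+\Big\lfloor\frac{N(1-q)}2q^{S-1-n}\Big\rfloor,\qquad I_0=\Big\lceil\frac{2L}{\widetilde\mu}\log(NT)\Big\rceil.$$
*If $N\ge2m_*S$, then Algorithm 2 uses at most $N$ episodes and*
$$\mathbb E\|M_S-M^{PS}\|_F^2\le\frac{C\,\tau^3}{(1-q)^3\,NT}.$$

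Both theorems remain true with $q$ replaced by any upper bound below $1$. In particular, a small enough value of $\tau^{3/2}\varepsilon_{\rm rms}$ allows $q=1/2$, and Theorem 2 gives error $O(\tau^3/(NT))$.

**Optimality.** The instances below satisfy all standing assumptions of [1], including $\mathbb E\Delta_t=0$. They have $d_x=3$, $d_u=H=R=\sigma=\mu=\ell=1$, $W=\sqrt3$, $K=0$ and $\|B\|\le1$. Those in (a) and (b) are $(2,\tau)$-stable in $L^2$ with $\xi=\sqrt2$.

**Theorem 3.**

*(a) For $2^{18}\le\tau\le T$, there is an instance with $\varepsilon_t=2^{10}\tau^{-3/2}$ and at least three PSC solutions.*

*(b) Let $16\le\tau\le T$. For every algorithm that outputs $\widehat M$ after $N$ episodes, there is an instance, satisfying A3 with arbitrarily small $\varepsilon_t$, on which*
$$\mathbb E\|\widehat M-M^{PS}\|_F^2\ge2^{-25}\min\{1,\ \tau^3/(NT)\}.$$

*(c) Let $\rho>1$, $T\ge3$ and $\varepsilon=12T\rho^{6-2T}\le1$. There is an instance as in Proposition 2, with $\chi=1$, $\xi=\rho+1$ and $\varepsilon_t=\varepsilon$, that has at least two PSC solutions.*

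For unstable dynamics, exponentially small sensitivities are therefore needed to guarantee uniqueness, although existence requires no smallness at all.

## 5 An Explicit Example

In place of simulations, we give a family whose map $\Phi$ has a closed form. Let $16\le\tau\le T$, $b=\tau^{-1/2}$, $x_0=0$ and $u_t=Mw_{t-1}$, with $M$ in the unit ball of $\mathbb R^{1\times3}$. The coordinates of $w_t$ are independent uniform signs, and $c_t(z)=\frac12\|z\|^2$. The state $(x^\circ,x^+,x^-)$ evolves as
$$x_{t+1}^\circ=w_t^\circ,\qquad x_{t+1}^\pm=\delta_t^\pm x_t^\pm+x_t^\circ\mp bu_t+w_t^\pm.$$
The $\delta_t^\pm$ are independent and symmetric on $\{0,\pm\sqrt2\}$, with variances $s_\pm=1-(3\mp\theta)/\tau$. The parameter $\theta\in[-1,1]$ may depend on the deployed policy.

Put $\mathbf e=(1,0,0)$ and $Q(s)=\sum_{k=0}^{T-2}(T-1-k)s^k$. Appendix F shows that the optimal policy for a given $\theta$ is the projection of $f(\theta)\mathbf e$ onto the ball, where
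$$f(\theta)=\frac{b\,(Q(s_+)-Q(s_-))}{T+b^2(Q(s_+)+Q(s_-))},\qquad f(\theta)=-f(-\theta)\ge\frac{\theta\sqrt\tau}{512}\quad(0\le\theta\le1).\tag{5}$$
A change of order $\theta/\tau$ in the noise law thus moves the unconstrained optimum by at least order $\theta\sqrt\tau$. This amplification by $\tau^{3/2}$ accounts for both the threshold and the rate.

Here $\zeta_j\ge\sqrt2$, so the condition of [1] requires sensitivities exponentially small in $T$. Proposition 1 allows order $\tau^{-3/2}$.

## Conclusion

For mean-square stable performative control, the uniqueness threshold has order $\tau^{-3/2}$. For $q\le1/2$ and $N\gtrsim\tau\log(NT)$, the minimax error has order $\tau^3/(NT)$. These are worst-case statements over the mean-square stable class. We have not optimized the dependence on $1-q$, $H$ or the dimensions, and we do not determine the minimax error for smaller $N$.

## Appendix A. Proofs of Lemmas 1–3

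**Proof of Lemma 1.** Unrolling the dynamics gives $z_t^0=(x_t^0;-Kx_t^0)$ and $\dot z_t^U=(\dot x_t^U;-K\dot x_t^U+U\bar w_t)$, where
$$x_t^0=\Psi_{t,0}x_0+\sum_{s=0}^{t-1}\Psi_{t,s+1}w_s,\qquad\dot x_t^U=\sum_{i=1}^H\sum_{s=0}^{t-1}\Psi_{t,s+1}BU^{(i)}w_{s-i}.\tag{6}$$
Given $x_0$ and the $\Delta$'s, each sum over $s$ has independent centered terms. Hence
$$\bar\kappa\|x_t^0\|_{L^2}\le W\beta_t,\qquad\bar\kappa\|\dot x_t^U\|_{L^2}\le W\beta_t\|B\|\sum_i\|U^{(i)}\|\le W\beta_t\|B\|\sqrt H\|U\|_F.$$
Conclude using $\|(x;-Kx)\|\le\bar\kappa\|x\|$, $\|U\bar w_t\|_{L^2}\le W\|U\|_F$ and $\beta_t\ge1$. ∎

**Proof of Lemma 2.** The first claim follows from A4 because $z_t^{M+U}-z_t^M=\dot z_t^U$. The upper bound is Lemma 1. For the lower bound, $U\bar w_t=[K\ \ I]\dot z_t^U$, so for $H\le t\le T$,
$$\bar\kappa^2\,\mathbb E\|\dot z_t^U\|^2\ge\mathbb E\|U\bar w_t\|^2\ge\sigma^2\|U\|_F^2.\qquad∎$$

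**Proof of Lemma 3.** Take $\|U\|_F=1$ and write $z_t=z_t^M$ and $\dot z_t=\dot z_t^U$. Let
$$\Lambda=\langle\nabla J_T(M),U\rangle=\sum_t\langle\nabla c_t(z_t),\dot z_t\rangle.$$
Let $\mathbb P_s$ be the law with $\Delta_r\sim\mathcal D_r(M'')$ for $r<s$ and $\Delta_r\sim\mathcal D_r(M')$ for $r\ge s$. We must bound $|\mathbb E_{\mathbb P_0}\Lambda-\mathbb E_{\mathbb P_T}\Lambda|$.

Fix $s$ and work under $\mathbb P_s$. Put $a_t=\|z_t\|_{L^2}$ and $b_t=\|\dot z_t\|_{L^2}$. A superscript $D$ means that $\Delta_s$ is replaced by $D$, where $\|D\|\le\xi_s$. Times $t\le s$ are unaffected. For $t>s$,
$$z_t^D-z_t^{D'}=(I;-K)\,\Psi_{t,s+1}(D-D')x_s.$$
The matrix $\Psi_{t,s+1}$ has its law under $M'$ and is independent of $(x_s,\dot x_s^U,\Delta_s)$. Therefore
$$\|z_t^D-z_t^{D'}\|_{L^2}\le\psi_{t,s+1}a_s\|D-D'\|,\qquad\|z_t^D\|_{L^2}\le a_t+2\xi_s\psi_{t,s+1}a_s,$$
where the second bound takes $D'=\Delta_s$. The same bounds hold for $\dot z$ with $b$ in place of $a$. By A4,
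$$|\Lambda^D-\Lambda^{D'}|\le\ell\sum_{t>s}\big(\|z_t^D-z_t^{D'}\|\|\dot z_t^D\|+\|z_t^{D'}\|\|\dot z_t^D-\dot z_t^{D'}\|\big).$$
Cauchy–Schwarz now bounds the Lipschitz constant of $D\mapsto\mathbb E\Lambda^D$. Since $\mathbb P_s$ and $\mathbb P_{s+1}$ differ only in the law of $\Delta_s$, A3 gives
$$|\mathbb E_{\mathbb P_s}\Lambda-\mathbb E_{\mathbb P_{s+1}}\Lambda|\le\ell h\varepsilon_s\sum_{t>s}\psi_{t,s+1}\big(a_sb_t+a_tb_s+4\xi_s\psi_{t,s+1}a_sb_s\big).\tag{7}$$

The functions $\|z_t\|^2$ and $\|\dot z_t\|^2$ are polynomials in bounded variables. They are thus Lipschitz in the $\Delta$'s, uniformly in the other variables. Coupling each $\Delta_r$ by A3 shows that their means under $\mathbb P_s$ and $\mathbb P_0$ differ by $O(h)$. Hence $a_t\le W_2\beta_t+O(\sqrt h)$ and $b_t\le\bar b_t+O(\sqrt h)$, where $\bar b_t=\|\dot z_t\|_{L^2}$ under $M'$. The implied constants depend only on the instance.

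Summing (7) and using $h\le2R$ yields
$$|\mathbb E_{\mathbb P_0}\Lambda-\mathbb E_{\mathbb P_T}\Lambda|\le\ell hW_2\,\beta^\top\Gamma\bar b+O(h^{3/2}).$$
Now $\|\bar b\|=\|U\|_{M'}\ge\sigma_T$ and $\bar b_t\le W_1\beta_t$. So $\beta^\top\Gamma\bar b$ is at most both $\|\Gamma\beta\|\|U\|_{M'}$ and $W_1\beta^\top\Gamma\beta\,\|U\|_{M'}/\sigma_T$. The claim follows from (4). ∎

## Appendix B. Proof of Lemma 4

Let $h=\|M'-M''\|_F$ and $q_h=q+\Xi\sqrt h$.

**The map $\Phi$.** Put $U=\Phi(M')-\Phi(M'')$. Constrained optimality gives
$$\langle\nabla C_T(\Phi(M');M'),U\rangle\le0\le\langle\nabla C_T(\Phi(M'');M''),U\rangle.$$
With Lemmas 2 and 3, this implies
$$\mu\|U\|_{M'}^2\le\langle\nabla C_T(\Phi(M'');M'')-\nabla C_T(\Phi(M'');M'),U\rangle\le\mu\sigma_Tq_hh\|U\|_{M'}.$$
Hence $\|U\|_F\le q_hh$. Split the segment from $M'$ to $M''$ into $k$ equal pieces, add these bounds, and let $k\to\infty$. This shows that $\Phi$ is $q$-Lipschitz. Brouwer's theorem gives a fixed point, which is unique if $q<1$.

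**The map $F$.** Let $q<1$ and put $U=M'-M''$. Write
$$F(M')-F(M'')=\big(\nabla C_T(M';M')-\nabla C_T(M'';M')\big)+\big(\nabla C_T(M'';M')-\nabla C_T(M'';M'')\big).$$
Recall that $\sigma_Th\le\|U\|_{M'}$ and $\sigma_T\le W_1\|\beta\|$. When $q_h<1$, Lemmas 2 and 3 give
$$\langle F(M')-F(M''),U\rangle\ge\mu(1-q_h)\|U\|_{M'}^2\ge(1-q_h)\widetilde\mu h^2,$$
$$\|F(M')-F(M'')\|_F\le(\ell+\mu q_h)W_1^2\|\beta\|^2h\le Lh.$$
The same subdivision proves both claims for arbitrary $M'$ and $M''$. ∎

## Appendix C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We have $\beta_t^2\le C\tau$, which gives $L/\widetilde\mu\le C\tau$. With $\varepsilon_T=0$,
$$(\Gamma\beta)_t\le C\sqrt\tau\Big(\tau\varepsilon_t+\sum_{s<t}e^{-(t-s-1)/\tau}\varepsilon_s\Big).$$
Young's convolution inequality yields $\|\Gamma\beta\|\le C\tau^{3/2}\sqrt T\varepsilon_{\rm rms}$ and $\beta^\top\Gamma\beta\le C\tau^2T\varepsilon_{\rm avg}$. Substitute these bounds in (4). ∎

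**Proof of Proposition 2.** By definition,
$$\beta^\top\Gamma\beta=\sum_s\varepsilon_s\sum_{t>s}\big(2\psi_{t,s+1}\beta_s\beta_t+4\xi_s\psi_{t,s+1}^2\beta_s^2\big).\tag{8}$$
Both $\beta_t$ and $\psi_{t,s+1}\beta_s$ are at most $C_\rho\rho^t$. Thus (8) is at most $C_\rho\rho^{2T}T\varepsilon_{\rm avg}$, and (4) gives the claim. ∎

**Comparison with [1].** Choose $\psi$ from (1), and let $r_t=\sum_{s=0}^t\prod_{j=s}^{t-1}\zeta_j$. Since $\zeta_s\ge1-\gamma$, both $\beta_t$ and $\psi_{t,s+1}\beta_s$ are $O(r_t)$. Hence (8) is $O(\sum_s\varepsilon_s\sum_{t>s}r_t^2)$.

The numerator of $q_{\rm old}$ is $\sum_s\varepsilon_s\sum_{t>s}\nu_t$, with $\nu_t$ as in [1, Lemma 3]. If $B\ne0$, then $\nu_t$ is at least a constant times
$$\Big(\sum_{s=1}^t\prod_{j=s}^{t-1}\zeta_j\Big)^2\ge\frac{r_t^2}{(1+\zeta_0)^2}.$$
The denominator of $q_{\rm old}$ is $O(\sigma_T^2)$. Therefore $q\le C'q_{\rm old}$.

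## Appendix D. Auxiliary Lemmas for Recombined Episodes

Fix $M'$ and draw $m$ independent episodes under it. For a bounded function $Y(\omega_{-1},\dots,\omega_{T-1})$, let
$$\widehat{\mathbb E}Y=m^{-(T+1)}\sum_{j_{-1},\dots,j_{T-1}}Y\big(\omega_{-1}^{(j_{-1})},\dots,\omega_{T-1}^{(j_{T-1})}\big).$$
By independence, this is unbiased for $\mathbb EY$. Define the norm
$$[Y]=\big(\mathbb E(\widehat{\mathbb E}\|Y\|^2)^2\big)^{1/4},$$
using the Frobenius norm for matrices. We have $[Y]\ge\|Y\|_{L^2}$, and $[Y]=\|Y\|_{L^4}$ when $m=1$. Two applications of Cauchy–Schwarz give
$$\big\|\widehat{\mathbb E}(\|Y\|\|Y'\|)\big\|_{L^2}\le[Y][Y'].\tag{9}$$
If scalar functions $Y$ and $Y'$ depend on disjoint sets of times, then $[YY']=[Y][Y']$.

Let $Y^{s,a}$ denote $Y$ with $\omega_s$ fixed to $a$. Then $\widehat{\mathbb E}Y=\frac1m\sum_j\widehat{\mathbb E}Y^{s,\omega_s^{(j)}}$, and the function $a\mapsto\widehat{\mathbb E}Y^{s,a}$ uses no data from time $s$.

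The Efron–Stein inequality [18, Theorem 3.1] states that a square-integrable function $G$ of independent variables satisfies $\operatorname{Var}G\le\frac12\sum_i\mathbb E(G-G_i')^2$, where $G_i'$ resamples the $i$-th variable. Apply it to the $m(T+1)$ variables $\omega_s^{(j)}$. For scalar $Y$, it gives
$$\operatorname{Var}(\widehat{\mathbb E}Y)\le\frac1{2m}\sum_s\mathbb E\big(\widehat{\mathbb E}Y^{s,a}-\widehat{\mathbb E}Y^{s,a'}\big)^2,\tag{10}$$
where $a=\omega_s^{(1)}$ and $a'$ is an independent copy.

**Lemma D.1.** *Suppose $\|Y^{s,a}-Y^{s,a'}\|\le D_s$ for all admissible $a,a'$, where $D_s$ is a bounded function not depending on $\omega_s$. Then*
$$[Y]^2\le\|Y\|_{L^2}^2+\frac2m\sum_s[D_s]^2.$$

*Proof.* Let $\varphi(a)=(\widehat{\mathbb E}\|Y^{s,a}\|^2)^{1/2}$ and $d=(\widehat{\mathbb E}D_s^2)^{1/2}$. Then $|\varphi(a)-\varphi(a')|\le d$, so
$$\mathbb E\big(\varphi(a)^2-\varphi(a')^2\big)^2\le4\,\mathbb E\big(d^2\varphi(a)^2\big)=4\,\mathbb E\big(d^2\,\widehat{\mathbb E}\|Y\|^2\big)\le4[D_s]^2[Y]^2.$$
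The equality uses symmetry among the $m$ samples at time $s$, on which $d$ does not depend. Applying (10) to $\|Y\|^2$ gives
$$[Y]^4\le\|Y\|_{L^2}^4+\frac2m[Y]^2\sum_s[D_s]^2.$$
If $[Y]>0$, divide by $[Y]^2\ge\|Y\|_{L^2}^2$. Otherwise the claim is trivial. ∎

Call $y$ a *response* if $y=z^M$ with $\|M\|_F\le R$, or $y=\dot z^U$ with $\|U\|_F\le1$.

**Lemma D.2.** *Let $y$ be a response, let $f_t$ be $\nabla c_t$ or the identity, and put $\Lambda=\sum_t\langle f_t(y_t),\dot z_t^U\rangle$.*

*(i) Under $(\chi,\tau)$-stability in $L^2$, if $m\ge C_0\tau$, then $[y_t]^2\le C\tau$ and*
$$\operatorname{Var}(\widehat{\mathbb E}\Lambda)\le C\tau^3\|U\|_{M'}^2/m.$$

*(ii) Under $(\chi,\tau)$-stability in $L^4$, $\operatorname{Var}\Lambda\le CT\tau^4\|U\|_F^2$.*

*Proof.* Normalize $\|U\|_F=1$. In case (ii), take $m=1$.

**Step 1: transition products.** We show that $\pi_{t,s}:=[\Psi_{t,s}]\le Ce^{-(t-s)/(C\tau)}$. In case (ii), this follows by applying Definition 1 to each column.

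In case (i), changing $\omega_r$ for $s\le r<t$ moves $\Psi_{t,s}$ by at most $2\xi\|\Psi_{t,r+1}\|_F\|\Psi_{r,s}\|_F$. With $g=d_x\chi^2\ge1$, Lemma D.1 gives
$$\pi_{t,s}^2\le ge^{-2(t-s)/\tau}+\frac{8\xi^2}m\sum_{r=s}^{t-1}\pi_{t,r+1}^2\pi_{r,s}^2.$$
Let $t_*=\lceil\tau\log(8g)\rceil$, and take $C_0$ large enough that $m\ge32e^2\xi^2gt_*$. Induction on $t-s$ gives $\pi_{t,s}^2\le2ge^{-2(t-s)/\tau}$ for $t-s\le t_*$, since the sum is then at most $4e^2g^2t_*e^{-2(t-s)/\tau}$.

In particular, a block of length $t_*$ has $\pi\le1/2$. Since $\pi_{t,s}\le\pi_{t,r}\pi_{r,s}$, we obtain $\pi_{t,s}\le\sqrt{2g}\,2^{-\lfloor(t-s)/t_*\rfloor}$.

**Step 2: influence of one time step.** Put $y_{-1}=0$ and $\alpha_t=1+[y_t]$. Changing $\omega_s$ leaves $y_t$ unchanged for $t\le s$. It moves the state at time $s+1$ by at most $C(1+\|y_s\|)$. It also moves the disturbance-action inputs at times $s+1,\dots,s+H$ by at most $C$. Hence, for $t>s$,
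$$\|y_t^{s,a}-y_t^{s,a'}\|\le D_{t,s}:=C(1+\|y_s\|)\sum_{r=s+1}^{\min\{t,\,s+H+1\}}\|\Psi_{t,r}\|_F.$$
The direct change in the action occurs only when $t\le s+H$, and the term $r=t$ covers it.

The two factors in $D_{t,s}$ depend on times before and after $s$, respectively. By Step 1,
$$[D_{t,s}]\le k_{t-s}\alpha_s,\qquad\text{where}\quad\max_jk_j\le C,\quad\sum_jk_j\le C\tau.\tag{11}$$

**Step 3: size of a response.** In case (i), Lemma D.1 and (11) give
$$\alpha_t^2\le2+2\|y_t\|_{L^2}^2+\frac4m\sum_{s<t}k_{t-s}^2\alpha_s^2.$$
Increase $C_0$ so that $m\ge8\sum_jk_j^2$; the $k_j$ do not change. Taking the maximum or the sum over $t$, and absorbing the last term, gives
$$\max_t\alpha_t^2\le4+4\max_t\|y_t\|_{L^2}^2\le C\tau,\qquad\sum_t\alpha_t^2\le4(T+2)+4\sum_t\|y_t\|_{L^2}^2.\tag{12}$$

In case (ii), we use that independent centered vectors with $\|v_s\|\le r_s$ satisfy $\mathbb E\|\sum_sv_s\|^4\le3(\sum_sr_s^2)^2$, as expansion of the fourth power shows. Apply this to the sums in (6), conditionally on the $\Delta$'s. Minkowski's inequality then gives $[y_t]^2\le C\sum_s\pi_{t,s}^2\le C\tau$. So $\max_t\alpha_t^2\le C\tau$ in this case too.

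**Step 4: variance.** Let primes on $y$, $D$ and $\alpha$ refer to the response $y'=\dot z^U$. By A4,
$$|\Lambda^{s,a}-\Lambda^{s,a'}|\le C\sum_{t>s}\Big(D_{t,s}(\|y_t'\|+D_{t,s}')+(\|y_t\|+D_{t,s})D_{t,s}'\Big).$$
The right side does not involve $a$ or $a'$. By (9), (11) and Step 3,
$$\big\|\widehat{\mathbb E}\Lambda^{s,a}-\widehat{\mathbb E}\Lambda^{s,a'}\big\|_{L^2}\le C\sqrt\tau\sum_{t>s}k_{t-s}(\alpha_t'+\alpha_s').$$
Inequality (10) and Young's convolution inequality now yield
$$\operatorname{Var}(\widehat{\mathbb E}\Lambda)\le\frac{C\tau^3}m\sum_t(\alpha_t')^2.$$
In case (i), (12) and Lemma 2 bound the sum by $C(T+\|U\|_{M'}^2)\le C\|U\|_{M'}^2$. In case (ii), the sum is at most $CT\tau$. ∎

## Appendix E. Convergence Analysis of Algorithms 1 and 2

### E.1 Proof of Theorem 1

Constrained optimality gives $M^{PS}=\mathrm{Proj}_{\mathbb M}(M^{PS}-\eta F(M^{PS}))$ for every $\eta>0$. Let $e_n=\mathbb E\|M_n-M^{PS}\|_F^2$ and $j_n=2/(\lambda\eta_n)\ge n_0\ge2$.

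The projection is nonexpansive, the gradient is conditionally unbiased, and $\eta_n\le\lambda/L^2$. Lemma 4 therefore gives
$$e_{n+1}\le(1-2\eta_n\lambda+\eta_n^2L^2)e_n+\eta_n^2V\le\Big(1-\frac2{j_n}\Big)e_n+\frac{4V}{\lambda^2j_n^2}.$$
Since $(j_n-1)/j_n^2\le1/(j_n+1)\le1/j_{n+1}$, induction shows that
$$e_n\le e_0\prod_{i<n}\Big(1-\frac2{j_i}\Big)+\frac{4V}{\lambda^2j_n}.$$
For $n=N$, the product is at most $e^{-N/n_0}$ and $j_N\ge N/2$. This proves the first bound.

Under stability in $L^4$, summing Lemma D.2(ii) over the coordinate matrices gives $V\le CT\tau^4$. Also $\lambda\ge(1-q)T/C$, and $n_0\le C\tau^2/(1-q)^2$ by Proposition 1. The second bound follows. ∎

### E.2 Proof of Theorem 2

Condition on $M_n=M'$ and write $m=m_n$.

**Step 1: resampling.** The probabilities in (2) telescope. An index sequence $(j_{-1},\dots,j_{t-1})$ is drawn with probability $m^{-(t+1)}\|X_t\|^2/Z_t$, and $Z_t=\widehat{\mathbb E}\|X_t\|^2$.

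For $\Lambda=\sum_t\Lambda_t(X_t)$ as in Lemma D.2, define
$$\check\Lambda=\sum_t\frac{Z_t}m\sum_i\frac{\Lambda_t(X_t^{(i)})}{\|X_t^{(i)}\|^2}.$$
Given the episodes, its mean is $\widehat{\mathbb E}\Lambda$. Since $|\Lambda_t(X)|\le C\|U\|_F\|X\|^2$, its conditional variance is at most $C\|U\|_F^2\sum_tZ_t^2/m$.

Lemma D.2(i), applied to the blocks of $X_t$, gives $\mathbb EZ_t^2=[X_t]^4\le C\tau^2$. Also $T\|U\|_F^2\le C\|U\|_{M'}^2$. Adding the variance of $\widehat{\mathbb E}\Lambda$, we obtain
$$\mathbb E(\check\Lambda-\mathbb E\Lambda)^2\le C\tau^3\|U\|_{M'}^2/m.\tag{13}$$

**Step 2: empirical curvature.** Let $U_1,\dots,U_p$, with $p=Hd_xd_u$, be an orthonormal basis for $\|\cdot\|_{M'}$. Then $\|U_i\|_F^2\le C/T$. Let $G_{ij}$ be $\check\Lambda$ for $\Lambda=\sum_t\langle\dot z_t^{U_i},\dot z_t^{U_j}\rangle$.

We have $\mathbb EG=I$. Applying (13) with the response $\dot z^{U_i}/\|U_i\|_F$ gives $\operatorname{Var}G_{ij}\le C\tau^3/(mT)$. By Markov's inequality, the event $\mathcal G=\{\|G-I\|_F\le1/2\}$ fails with probability at most $C\tau^3/(mT)$.

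The weights in (3) are positive. On $\mathcal G$, A4 therefore makes $\check C_T$ $(\mu/2)$-strongly convex and $(3\ell/2)$-smooth in $\|\cdot\|_{M'}$. In the Frobenius norm it is $(\widetilde\mu/2)$-strongly convex and $L$-smooth.

**Step 3: one round.** Let $\check M$ minimize $\check C_T$ on $\mathbb M$. Put $\bar M=\Phi(M')$, $U=\check M-\bar M$ and
$$v_i=\langle\nabla C_T(\bar M;M')-\nabla\check C_T(\bar M),U_i\rangle.$$
By (13), $\mathbb E\|v\|^2\le C\tau^3/m$. On $\mathcal G$, strong convexity and the two optimality conditions give
$$\frac\mu2\|U\|_{M'}^2\le\langle\nabla C_T(\bar M;M')-\nabla\check C_T(\bar M),U\rangle\le\|v\|\,\|U\|_{M'}.$$
Hence $\|U\|_F\le2\|v\|/(\mu\sigma_T)$.

On $\mathcal G$, each projected gradient step contracts the distance to $\check M$ by the factor $1-\widetilde\mu/(2L)$. Thus $\|M_{n+1}-\check M\|_F\le2R/(NT)$. Off $\mathcal G$, all distances are at most $2R$. Since $m_n\le N$, these bounds give
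$$\mathbb E\|M_{n+1}-\Phi(M_n)\|_F^2\le\frac{C\tau^3}{m_nT}.\tag{14}$$

**Step 4: all rounds.** The schedule satisfies $\sum_nm_n\le m_*S+N/2\le N$ and $m_n\ge\frac12N(1-q)q^{S-1-n}$. Let $d_n=(\mathbb E\|M_n-M^{PS}\|_F^2)^{1/2}$. Lemma 4 and (14) give $d_{n+1}\le qd_n+(C\tau^3/(m_nT))^{1/2}$. Therefore
$$d_S\le2Rq^S+\Big(\frac{C\tau^3}{(1-q)NT}\Big)^{1/2}\sum_{k\ge0}q^{k/2}.$$
Finally, $q^S\le1/(NT)$ and the series is at most $2/(1-q)$. ∎

## Appendix F. Proof of Theorem 3

**The family of Section 5.** Conjugating $A$ by $\mathrm{diag}(1/2,2,2)$ gives a matrix of norm below $1/2$. So $A$ is $(2,1/2)$-strongly stable in the sense of [1].

In the unforced system, the first step annihilates $x^\circ$ and at most doubles the mean square. Each later step multiplies it by at most $1-2/\tau\le e^{-2/\tau}$. The dynamics are thus $(2,\tau)$-stable in $L^2$.

Write $r=\langle M,\mathbf e\rangle$. Since $\delta_t^\pm$ and $w_t$ are centered and independent of the past and of each other, for $t\ge1$ we have
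$$\mathbb E(x_{t+1}^\pm)^2=s_\pm\mathbb E(x_t^\pm)^2+2\mp2br+b^2\|M\|^2,\qquad\mathbb E(x_1^\pm)^2=1.$$
Up to a term independent of $M$, the expected total cost is
$$\tfrac12\big(T+b^2(Q(s_+)+Q(s_-))\big)\|M\|^2-b\big(Q(s_+)-Q(s_-)\big)r.$$
This gives the formula in (5). Since $Q(s_\pm)\le T\tau/2$, its denominator is at most $2T$.

For $s\ge1-4/\tau$ and $1\le k\le\lceil\tau/8\rceil$, we have $s^{k-1}\ge1/2$ and $T-1-k\ge T/2$. Hence $Q'(s)\ge T\tau^2/512$. Together with $s_+-s_-=2\theta/\tau$, this proves the inequality in (5).

**(a)** Let the deployed policy $M'$ set $\theta=512\tau^{-1/2}\langle M',\mathbf e\rangle$, which lies in $[-1,1]$. Each $\delta_t^\pm$ is nonzero with probability $s_\pm/2$. Coupling with common signs and common uniform variables gives
$$\mathcal W^1(\mathcal D_t(M'),\mathcal D_t(M''))\le\sqrt2\,|\theta'-\theta''|/\tau\le2^{10}\tau^{-3/2}\|M'-M''\|_F.$$
By (5), the policies $0$, $\mathbf e$ and $-\mathbf e$ are fixed points of $\Phi$.

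**(b)** Consider the two policy-independent instances $\theta=\pm\theta_1$, where $\theta_1=\min\{\tau^{-1/2},\tau/\sqrt{20NT}\}$. By (5), their PSC solutions are $\pm r_1\mathbf e$ with $r_1\ge\theta_1\sqrt\tau/512$.

Any output is a function of the noise in the $N$ episodes and of independent internal randomness. The two noise laws differ only in $2NT$ Bernoulli variables, whose parameters lie in $[3/8,1/2]$ and differ by $\theta_1/\tau$. The Kullback–Leibler divergence between Bernoulli laws is at most $(p-p')^2/(p'(1-p'))$. The total divergence is therefore at most $10NT\theta_1^2/\tau^2\le1/2$.

By Pinsker's inequality, the total variation distance is at most $1/2$. On one of the two instances, the test given by the sign of $\langle\widehat M,\mathbf e\rangle$ thus errs with probability at least $1/4$. On that instance,
$$\mathbb E\|\widehat M-M^{PS}\|_F^2\ge r_1^2/4\ge2^{-25}\min\{1,\tau^3/(NT)\}.$$

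**(c)** Keep the costs, disturbances, initial state and policies of Section 5, and use
$$x_{t+1}^\circ=w_t^\circ,\qquad x_{t+1}^+=x_t^\circ-u_t+w_t^+,\qquad x_{t+1}^-=\rho\,\iota_tx_t^-+\delta_tx_t^++w_t^-.$$
Here $\iota_t$ is a uniform sign, and $\delta_t$ is an independent symmetric variable on $\{0,\pm1\}$ with variance $p=\varepsilon(\langle M',\mathbf e\rangle-\frac12)_+$. Then A3 holds with $\varepsilon_t=\varepsilon$, and $\mathbb E\|(A+\Delta_t)x\|^2\le\rho^2\|x\|^2$. The same conjugation shows that $A$ is strongly stable.

Let $\Sigma=\sum_{t=3}^T\sum_{k=0}^{t-3}\rho^{2k}\ge\rho^{2T-6}$. Up to a term independent of $M$, twice the expected cost is
$$T\|M\|^2+(T-1+p\Sigma)(\|M\|^2-2r).$$
Consequently
$$\Phi(M')=\frac{T-1+p\Sigma}{2T-1+p\Sigma}\,\mathbf e.$$
One fixed point is $\frac{T-1}{2T-1}\mathbf e$, where $p=0$. At $M'=\frac34\mathbf e$ we have $p\Sigma\ge3T$, so the coefficient exceeds $3/4$. At $M'=\mathbf e$ it is below $1$. The intermediate value theorem gives a second fixed point between these two policies. ∎
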